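# Retrieval Alone Makes Validation Adaptive: Panel-Size Lower Bounds for Paired Gates on a Fixed List of Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation-gated skill optimization accepts or rejects each proposed skill on one reused panel of tasks. Its certificate pays for every possible history of verdicts, because the proposer may react to them. We show that a polynomial price remains when the proposer sees nothing. Our instances are worst-case ordered lists of skills, fixed before the panel is drawn and served by top-1 retrieval with fixed scores.

Suppose that gains of at least $\rho$ must be accepted, losses of at least $\rho$ must be rejected, and paired differences have variance $O(\rho)$. Then $T$ predetermined comparisons take $O(\rho^{-1}\log T)$ tasks. On fixed lists, every gate that decides from rollouts of the current and candidate banks needs $\Omega(\rho^{-4/3})$ tasks. With at least $\rho^{-1/2}$ rollouts per task, the variance condition admits more instances and the bound becomes $\Omega(\rho^{-3/2})$. This second bound is tight up to a logarithm, since a randomized gate attains it against fully adaptive proposers. For sufficiently large polynomial horizons, we also show that fixed lists force the fixed-margin gate of Wang et al. (2026) to use the full panel size prescribed by its certificate, up to constants.

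## 1 Introduction

A frozen code agent can improve by storing skills in a bank and retrieving them on later tasks. Wang et al. (2026) describe this process with three operators. *Extract* proposes an update, *Validate* keeps it if it raises the score on a fixed panel by a margin $\rho$, and *Retrieve* chooses what the solver sees. At most $1/\rho$ of the $T$ proposals are accepted. A union bound over the possible accept patterns then shows that $O(\sigma^2\rho^{-3}\log T)$ panel tasks exclude harmful updates, where $\sigma^2\ge\rho$ bounds the variance of a paired difference. This is a factor $1/\rho$ more than the cost of $T$ comparisons fixed in advance.

The extra factor is attributed to proposals that adapt to earlier verdicts. That suggests an easy repair: generate all the skills first and validate them afterwards. We ask how much this repair can save, even if the gate is also redesigned.

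The difficulty is that a bank is itself a record of the verdicts. A new skill acts only on tasks where it outranks the skills already accepted, so its effect depends on that record although its text does not. We show that this dependence is enough to run a complete fingerprinting attack. The gate's own correct decisions compute which tasks are in its panel, and retrieval then hides later proposals from those tasks.

We focus on $\sigma^2=\Theta(\rho)$, the regime suggested by the values $\sigma^2=0.025$ and $\rho=0.02$ that Wang et al. report. The contributions are as follows.

- **A lower bound for every paired gate.** On fixed lists under top-1 retrieval, a gate that compares the current and candidate banks needs $\Omega(\rho^{-3/2})$ tasks when the number of rollouts satisfies $r\ge\rho^{-1/2}$. It needs $\Omega(\rho^{-4/3})$ tasks for every $r$.
- **A matching gate.** A logistic acceptance rule needs $O(\rho^{-3/2}\log(T/\rho))$ tasks against any proposer. For $r\ge\rho^{-1/2}$ and $T\ge\rho^{-3/2}$, hiding the verdicts therefore saves at most a logarithmic factor.
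- **Tightness for the margin gate.** For $T\ge\rho^{-20}$ and $\sigma^2$ at least a large constant times $\rho$, hiding the verdicts saves only a constant factor.

| Setting | Lower bound on fixed lists | Upper bound |
|---|---|---|
| Comparisons fixed in advance | – | $O(\rho^{-1}\log T)$ |
| Best paired gate, any $r$ | $\Omega(\rho^{-4/3})$ | $O(\rho^{-3/2}\log T)$ |
| Best paired gate, $r\ge\rho^{-1/2}$ | $\Omega(\rho^{-3/2})$ | $O(\rho^{-3/2}\log T)$ |
| Margin gate, no harmful acceptance | $\Omega(\rho^{-2}\log T)$ | $O(\rho^{-2}\log T)$ (Wang et al.) |

*Table 1: Panel sizes at constant confidence, for $\sigma^2$ a large constant times $\rho$ and $T\ge\rho^{-20}$. The last three upper bounds also hold for adaptive proposers.*

## 2 Related Work

**Gates on a reused holdout.** The margin rule and the counting of accept patterns go back to the Ladder of Blum and Hardt (2015). Hardt (2017) gave a better randomized ladder and an adaptive attack on the deterministic one. We borrow his use of easy tasks to offset the gain of a proposal.

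For self-improving agents, Sun et al. (2026) allocate error over decision histories. They show that a class of threshold rules must pay for this against an adaptive proposer. Their non-adaptive example forces the usual logarithm of the number of candidates. Cai et al. (2026) bound from below the cost of validating a single modification. We know of no earlier lower bound that holds for all paired gates and exceeds the multiple-testing cost when the proposer receives no feedback.

**Fingerprinting lower bounds.** Hardt and Ullman (2014) and Steinke and Ullman (2015) proved lower bounds for arbitrary query-answering mechanisms. Lyu and Talwar (2024) and Allouah and Duchi (2026) extend this line. In all of these attacks, an analyst reads the answers and computes the next query. With such an analyst, the exponent $3/2$ is what the known $\sqrt{k}/\alpha$ bound suggests for $k=1/\rho$ queries at accuracy $\alpha=\rho$. Our contribution is to reach it with no analyst.

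Our tracing lemma adapts interactive versions of the code of Tardos (2003), due to Laarhoven et al. (2013) and Steinke and Ullman (2015). It uses a uniform prior, as in Bun, Steinke and Ullman (2017). The fact that greedy acceptance can evaluate NOR gates is familiar from the P-completeness of lexicographically first greedy solutions (Cook, 1985).

**Noisy thresholds.** Our upper bound is in the tradition of the reusable holdout (Dwork et al., 2015). Up to logarithms, its rate is that of the verification algorithm of Feldman and Steinke (2017), and we include it to establish tightness. The proof combines the monitor argument of Bassily et al. (2016) with leave-one-out stability (Feldman and Steinke, 2018).

## 3 Validation Without Feedback to the Proposer

We define the model (Sec. 3.1), bound the panel size of the best paired gate (Sec. 3.2), and then treat the margin gate (Sec. 3.3). Appendix A contains the proofs.

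### 3.1 Problem setup

**Skills and retrieval.** Tasks are drawn from a distribution $\mathcal D$. Skill $i$ has a retrieval score $s_i(x)\in\mathbb R$ and a solve probability $q_i(x)\in[0,1]$. Skill $0$ represents the empty context and belongs to every bank. On task $x$, a bank $\mathcal B$ supplies only its highest-scoring skill, with ties going to the earlier one. Write $q(x,\mathcal B)$ for that skill's solve probability, and let $F(\mathcal B)=\mathbb E_x\,q(x,\mathcal B)$.

**Fixed lists.** A *fixed list* consists of skills $1,\dots,T$ chosen before the panel $V=(x_1,\dots,x_n)\sim\mathcal D^n$ is drawn. The run starts from $\mathcal B_0=\{0\}$. At step $t$, the gate either keeps $\mathcal B_{t-1}$ or moves to the candidate $\mathcal B_{t-1}\cup\{t\}$. The population gain of this proposal is
$$g_t=F(\mathcal B_{t-1}\cup\{t\})-F(\mathcal B_{t-1}).$$

Let $\widehat u_t(x)$ be the candidate's success rate on $x$ minus that of the current bank, each measured by $r$ independent rollouts. Let $\widehat g_t$ be its panel average.

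**Assumption 1 (Paired variance).** For every step and every bank that some sequence of verdicts can produce, $\operatorname{Var}\widehat u_t(x)\le\sigma^2$. The variance is over a fresh task and its rollouts.

**Gates.** A *paired gate* is any rule that decides from the rollouts of the current and candidate banks on $V$, at this step and earlier ones. It may be randomized and computationally unbounded. It may also know $\mathcal D$, the panel tasks and all retrieval scores. The *margin gate* of Wang et al. accepts exactly when $\widehat g_t\ge\rho$.

A run is **$\rho$-correct** if every proposal with $g_t\ge\rho$ is accepted and every proposal with $g_t\le-\rho$ is rejected. The first requirement rules out the gate that rejects everything.

### 3.2 The panel size of the best paired gate

**Theorem 1 (Fixed-list lower bound).** *There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho\le\rho_0$ and fix any paired gate. In each case below, there is a fixed list satisfying Assumption 1 with $\sigma^2=30\rho$ on which the run is $\rho$-correct with probability at most $1/10$.*

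*(a) $r\ge\rho^{-1/2}$ and $n\le c\rho^{-3/2}$. The list has at most $\rho^{-3/2}$ skills.*

*(b) $r\ge1$ and $n\le c\rho^{-4/3}$. The list has at most $1/\rho$ skills, and all solve probabilities are $0$ or $1$.*

*Both statements hold even if the gate is given exact solve probabilities in place of rollouts.*

The list repeats three steps.

1. A *probe* asks whether a random bias is high or low. A correct verdict is slightly correlated with the outcomes of the panel tasks.
2. A *check* has a population gain determined by the correlation accumulated by one small cell of tasks. A correct gate must accept it when that correlation is large. The accepted check then outranks all later probes on that cell.
3. A *restore* skill undoes the temporary changes.

Since $F\le1$, there is room for about $1/\rho$ repetitions. These expose about $\rho^{-1/2}$ panel tasks in a region of mass $\Theta(\rho)$, which gives the exponent $3/2$.

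In (a), a check needs only one acceptance but uses fractional solve probabilities. The condition on $r$ serves only to keep their rollout noise within Assumption 1. In (b), a check is a Boolean circuit whose logic gates are skills. It consumes more of the available improvement, which lowers the exponent.

For the upper bound, put $L=\ln(40T/(\rho\delta))$ and $\beta=8L/\rho$. The *logistic gate* draws fresh rollouts at each step and accepts with probability
$$\Lambda\big(\beta(\widehat g_t-5\rho/8)\big),\qquad \Lambda(y)=1/(1+e^{-y}).$$

**Theorem 2 (A matching gate).** *Let $\rho,\delta\in(0,1)$, and let Assumption 1 hold with $\sigma^2\ge\rho$. The solver and retriever may be arbitrary, and the $T$ proposals may depend on earlier verdicts. If*
$$n\ge1100\,\delta^{-1}\sigma^2\rho^{-5/2}L,$$
*then with probability at least $1-\delta$ the logistic gate accepts every proposal with $g_t\ge\rho$ and none with $g_t<\rho/4$. On this event the run is $\rho$-correct and has zero population drawdown.*

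A list can be padded with skills that are never retrieved, so the two theorems combine as follows.

**Corollary 1 (Panel sizing).** *Let $\rho\le\rho_0$, $\sigma^2=30\rho$, $r\ge\rho^{-1/2}$ and $T\ge\rho^{-3/2}$. Consider the least panel size for which some paired gate is $\rho$-correct with probability at least $9/10$ on every instance. It is $\Omega(\rho^{-3/2})$ and $O(\rho^{-3/2}\log T)$, both for fixed lists under top-1 retrieval and for adaptive proposers.*

### 3.3 The panel size of the margin gate

We use Theorems 1 and 3 of Wang et al. with their conservative range constant. They state that the margin gate accepts at most $1/\rho$ updates and that, with probability at least $1-\delta$, for every $k$ the $k$-th accepted update has gain at least
$$\rho-\sqrt{2\sigma^2L_k/n}-\frac{4L_k}{3n},\qquad L_k=\ln\Big(\frac{k(k+1)}{\delta}\binom Tk\Big).$$
For $\sigma^2\ge\rho$, a panel of $O(\sigma^2\rho^{-3}\log T)$ tasks therefore excludes harmful updates at constant confidence. Fixed lists already require this size.

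**Theorem 3 (The path-counting cost is attained).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$C\rho\le\sigma^2\le1,\qquad C\rho^{-1}\ln(1/\rho)\le n\le c\,\sigma^2\rho^{-3}\ln T,\qquad T\ge(n/\rho)^4 .$$
*Then there is a fixed list of $T$ skills, with solve probabilities in $\{0,1\}$ and satisfying Assumption 1, on which the following holds with probability at least $9/10$. The last update accepted by the margin gate has population loss at least*
$$\max\Big\{2\rho,\ c\min\Big(\sigma^2,\sqrt{\frac{\sigma^2\ln T}{\rho n}}\Big)\Big\}.$$
*In particular, the peak-to-final drawdown is at least this large.*

For small $\rho$, the condition $T\ge(n/\rho)^4$ holds throughout the stated range of $n$ once $T\ge\rho^{-20}$. In the construction, each accepted skill identifies about $\log T$ cells that the panel underrepresents and shields their partner cells from later skills. The final skill is then retrieved exactly where its damage is undercounted.

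## 4 Insights for Skill Optimization

**Competition for the context creates the adaptivity.** Suppose that outcomes are deterministic and effects are additive, so that $q(x,\mathcal B)=q_0(x)+\sum_{i\in\mathcal B\setminus\{0\}}u_i(x)$. A fixed list then gives $T$ fixed comparisons, and Bernstein's inequality yields the first row of Table 1. In our examples, two skills never appear in the same context. They interact only by displacing one another.

**Embedding retrieval gives no protection by itself.** Any bounded score table can be realized by cosine similarity in dimension $T+2$. Embed the skills as basis vectors. Embed each task as its vector of scores, scaled by a common factor and padded to unit length. The results also hold for top-$k$ retrieval, by choosing a solver that follows the highest-ranked skill it receives.

**The constant 30 is inessential.** Fix $\kappa\in(0,30]$. Take the list of Theorem 1(a) at margin $60\rho/\kappa$, and multiply all solve probabilities by $\kappa/60$. The task-level variance becomes at most $\kappa\rho/2$, and rollouts add at most $1/(2r)$. For $r\ge1/(\kappa\rho)$ and small $\rho$, the bound $\Omega((\kappa/\rho)^{3/2})$ therefore holds with $\sigma^2=\kappa\rho$.

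## 5 Conclusion

Keeping verdicts away from the proposer does not make a reused panel non-adaptive, because retrieval passes them on. In the regimes stated above, the worst-case saving is a constant factor for the margin gate and at most a logarithm for the best paired gate.

The results are asymptotic, with large constants, and do not predict failure on a particular 50-task panel. Three questions remain open.

- For constant $r$, we only place the optimal exponent on fixed lists between $4/3$ and $3/2$.
- Our lists are adversarially ordered, and we prove nothing for i.i.d. proposals.
- Theorem 1 does not cover gates that also test banks with accepted skills *removed*. Such ablations would reveal the outcomes that our construction hides, and they might allow a smaller panel.

## A Proofs and Construction Details

Appendix A.1 fixes conventions, and Appendix A.2 analyzes a tracing game. Appendices A.3–A.5 realize that game by a fixed list, proving Theorem 1. Appendices A.6 and A.7 prove Theorems 2 and 3.

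### A.1 Writing, sealing and menus

In all constructions, $\mathcal D$ is uniform on $[0,1]$ and separately introduced regions are disjoint. Skill $0$ has score $0$, and we call $q_0$ the *baseline*.

- Skill $t$ **writes** $v$ on a region if $s_t=t$ and $q_t=v$ there.
- Skill $t$ **seals** a region if $s_t=T+1$ and $q_t=q_0$ there.
- Everywhere else, $s_t=-1$, so the skill is not retrieved.

An accepted write overrides earlier writes. An accepted seal fixes the region at its baseline permanently.

A **menu** is a group of consecutive skills whose writing scores are assigned in reverse order. Within a menu, earlier writes therefore outrank later ones. Their rank relative to skills outside the menu is unchanged.

### A.2 The tracing game

For an integer $m$, set
$$N=4m,\qquad J=10^6m^2,\qquad \Delta=20\sqrt J=2\cdot10^4m .$$
There are $N$ cells, all initially open, and a fixed set $S$ of at most $m$ cells.

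The *secrets* of round $j\le J$ are a uniform $p_j\in[0,1]$ and bits $\varphi_j(z),\psi_j(z)$ for every cell $z$. Given $p_j$, these bits are i.i.d. Bernoulli$(p_j)$. Different rounds are independent. Put $w_j(z)=\psi_j(z)-\varphi_j(z)$.

A randomized player knows all secrets of earlier rounds. In round $j$, it first decides whether to seal the cell $z_j\equiv j\pmod N$. Let $O_j$ be the set of cells that remain open. The player then sees $\varphi_j(z)$ for $z\in S\cap O_j$ and outputs $b_j\in\{0,1\}$. Define
$$Z_j(z)=\sum_{i\le j}b_iw_i(z),\qquad G_j=\frac{16}{N}\sum_{z\in O_j}\Big(\varphi_j(z)-\frac12\Big).$$
The player *wins* if both of the following hold in every round.

- **(W1)** If $Z_{j-1}(z_j)\ge3\Delta$, then $z_j\notin O_j$. If $z_j$ was open and $Z_{j-1}(z_j)\le\Delta$, then $z_j\in O_j$.
- **(W2)** If $G_j\ge1$, then $b_j=0$. If $G_j\le-1$, then $b_j=1$.

**Lemma 1 (Tracing).** *For all sufficiently large $m$, every player wins with probability at most $0.03$.*

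*Proof.* Fix the player's coins. We define four likely events and show that they exclude a win.

*$E_1$: at most $N/4$ cells $z\notin S$ have $\max_jZ_j(z)>\Delta$.* For $z\notin S$, condition on earlier rounds, on $p_j$ and on the visible bits. Then $b_j$ is determined, while $w_j(z)$ has mean zero and second moment at most $1/2$. So $Z_j(z)$ is a martingale, and Kolmogorov's maximal inequality gives
$$\Pr\big(\max_jZ_j(z)>\Delta\big)\le J/(2\Delta^2)=1/800.$$
By Markov's inequality, $\Pr(E_1^c)\le1/200$.

*$E_2$: whenever $|O_j|\ge N/2$, the average of $\varphi_j$ over $O_j$ is within $1/8$ of $p_j$.* The set $O_j$ is determined by earlier rounds. Hoeffding's inequality gives $\Pr(E_2^c)\le2Je^{-N/64}$, which is at most $1/100$ for large $m$.

*$E_3$: $\sum_j\zeta(p_j)\ge J/10$*, where
$$\zeta(p)=(1-2p)\,\mathbf 1\{p\le\tfrac14\ \text{ or }\ \tfrac12<p<\tfrac34\}.$$
Here $|\zeta|\le1$ and $\mathbb E\zeta(p_j)=\frac3{16}-\frac1{16}=\frac18$. Chebyshev's inequality gives $\Pr(E_3^c)\le1600/J\le0.002$.

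*$E_4$: $|\sum_jb_jX_j|\le10\sqrt{2mJ}$*, where
$$X_j=\sum_{z\in S\cap O_j}w_j(z)-(1-2p_j).$$
Suppose that the player sees $s$ bits, of which $k$ are ones. The posterior mean of $p_j$ is $(k+1)/(s+2)$, so the conditional mean of $X_j$ is
$$\Big(\frac{s(k+1)}{s+2}-k\Big)-\Big(1-\frac{2(k+1)}{s+2}\Big)=0 .$$
Thus the terms $b_jX_j$ are martingale differences. Conditioning on earlier rounds and $p_j$ shows that $\mathbb EX_j^2\le m/2+1\le2m$. Chebyshev's inequality gives $\Pr(E_4^c)\le1/100$.

Now suppose that all four events hold and the player wins. By (W1) and $E_1$, at most $m+N/4=N/2$ cells are ever sealed. By $E_2$, we have $G_j\ge1$ when $p_j\ge3/4$ and $G_j\le-1$ when $p_j\le1/4$. Hence (W2) gives $b_j(1-2p_j)\ge\zeta(p_j)$ in every round. With $E_3$ and $E_4$,
$$\sum_jb_j\sum_{z\in S\cap O_j}w_j(z)\ \ge\ \frac J{10}-10\sqrt{2mJ}\ \ge\ 85000\,m^2. \tag{1}$$

The left side of (1) equals $\sum_{z\in S}Z_{\ell(z)}(z)$, where $\ell(z)$ is the last $j$ with $z\in O_j$, or $0$ if there is none. If $\ell(z)<N$, then $Z_{\ell(z)}(z)<N$. Otherwise $z=z_j$ for some $j\in(\ell(z)-N,\ell(z)]$. The cell stayed open in that round, so $Z_{j-1}(z)<3\Delta$ and hence $Z_{\ell(z)}(z)<3\Delta+N$.

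The left side of (1) is therefore at most $m(3\Delta+N)=60004\,m^2$, a contradiction. The four failure probabilities sum to less than $0.03$. ∎

### A.3 From a gate to a player

Let $U$ be a region of mass $16\rho$, divided into $N$ equal cells. The baseline is $1$ on half of each cell and $0$ on the other half. Let $H_1,\dots,H_J$ have mass $11\rho$ each and baseline $0$.

Draw all secrets in advance, independently of the panel. The list has $J$ rounds, and round $j$ consists of the following, in order.

1. **Check $j$** is a group of skills that depends only on the secrets of rounds $i<j$. Its only action on $U$ is that some of its skills seal cell $z_j$.
2. **Probe $j$** writes $\varphi_j(z)$ on each cell $z$. Outside $U$, it records its own acceptance in a way that does not depend on any secret.
3. **Restore $j$** writes the baseline on $U$ and on any workspace specified below. It also writes $1$ on $H_j$.

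No retrieval score will depend on the secrets.

Condition on the panel, and let $S$ be the set of cells that contain a panel task. Let $b_j=1$ if probe $j$ is rejected and $b_j=0$ otherwise. Everything the gate observes before probe $j$ is a function of earlier secrets and its own randomness. Probe $j$ is not retrieved on sealed cells, so the only new information at that step is $\varphi_j$ restricted to $S\cap O_j$. These statements hold on every run, correct or not. Thus, whenever $|S|\le m$, the gate defines a player in the tracing game.

For each construction, we will verify the following property.

> **(P)** In a $\rho$-correct run, every round starts with $U$ and the workspace at baseline, check $j$ satisfies (W1), and probe $j$ has gain $\rho G_j$.

Under (P), a $\rho$-correct run is a win. If $n\le m/(1600\rho)$, Markov's inequality gives $\Pr(|S|>m)\le16\rho n/m\le0.01$. By Lemma 1, the run is then $\rho$-correct with probability at most $0.04$, averaged over the secrets. Some fixed value of the secrets also satisfies this bound, and it determines a fixed list.

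It remains to establish (P) and Assumption 1, with $m=\Theta(\rho^{-1/2})$ for part (a) and $m=\Theta(\rho^{-1/3})$ for part (b).

### A.4 Proof of Theorem 1(a)

**Construction.** Take $m=\lfloor10^{-4}\rho^{-1/2}\rfloor$, so that $J\le1/(100\rho)$. The workspace consists of regions $M_1,\dots,M_J$ of mass $1/(4J)$ each and a region $W$ of mass $1/4$. Its baseline is
$$\alpha=4J\rho/\Delta=\rho\sqrt J/5\le\sqrt\rho/50 .$$
The total mass used is $1/2+16\rho+11\rho J\le1$.

Probe $j$ seals $M_j$. Thus $M_j$ remains unsealed exactly when $b_j=1$.

Check $j$ is a menu with one skill for each threshold $\theta=J,\,J-\Delta,\dots,2\Delta$, in this order. These values are well defined because $J/\Delta=50m$ is an integer. Skill $\theta$ does three things:

- it writes $\alpha(1+w_i(z_j))$ on $M_i$ for every $i<j$;
- it writes $\alpha(1-\theta/J)$ on $W$;
- it seals cell $z_j$.

**Property (P).** Consider a $\rho$-correct run, and assume inductively that round $j$ starts at baseline. Write $Z=Z_{j-1}(z_j)$. Until some skill of the menu is accepted, skill $\theta$ has gain
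$$\frac{\alpha}{4J}\sum_{i<j}b_iw_i(z_j)-\frac{\alpha\theta}{4J}=\rho\,\frac{Z-\theta}{\Delta}. \tag{2}$$
If $Z\le\Delta$, all these gains are at most $-\rho$, and the whole menu is rejected. If $Z\ge3\Delta$, the last skill has gain at least $\rho$ unless an earlier one was accepted. In either event $z_j$ is sealed. This proves (W1).

The first accepted skill of the menu has gain less than $2\rho$. If its threshold is $J$, this follows from $Z\le J$. Otherwise its predecessor was rejected and so had gain less than $\rho$, and consecutive gains in (2) differ by $\rho$. Later skills of the menu write on the same regions with lower scores and seal the same cell. They change no solve probability, whether or not they are accepted.

The check leaves $U$ and $M_j$ at baseline. Each cell has average baseline $1/2$, so the probe's gain is $\rho G_j\le8\rho$. The restore skill then has gain at least $11\rho-2\rho-8\rho=\rho$. It is accepted, which completes the induction.

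**Variance and length.** Consider any bank and any skill. Outside the workspace, the skill changes solve probabilities on mass at most $27\rho$, and all rollouts are deterministic. The workspace has mass $1/2$, and all its solve probabilities lie in $[0,2\alpha]$. For $r\ge\rho^{-1/2}$, it follows that
$$\operatorname{Var}\widehat u_t\le27\rho+2\alpha^2+2\alpha/r\le30\rho.$$
The list has at most $J(50m+2)\le\rho^{-3/2}$ skills. Finally, $m/(1600\rho)\ge c\rho^{-3/2}$. ∎

### A.5 Proof of Theorem 1(b)

**Skills as wires.** This construction has no workspace. A *wire skill* $t$ owns a region $R_t^+$ of mass $2\rho$ with baseline $0$, and a region $R_t^-$ of mass $3\rho$ with baseline $1$. It has a toll $\tau_t\in\{\rho,2\rho,3\rho\}$ and at most two earlier wire skills as inputs. It writes:

- $1$ on $R_t^+$;
- $0$ on a part of $R_t^-$ of mass $\tau_t$, and $1$ on the rest of $R_t^-$;
- $0$ on $R_s^+$ for each input $s$.

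Its *value* is $1$ if it is accepted and $0$ otherwise.

In a $\rho$-correct run, the solve probability on $R_s^+$ equals the value of $s$ at all times after step $s$. We prove this by induction. If it holds before step $t$, the writes above have gain
$$2\rho-\tau_t-2\rho\cdot\#\{\text{inputs of value }1\}. \tag{3}$$
We use three kinds of wire skill.

- A **constant** has no inputs. Toll $\rho$ forces value $1$, and toll $3\rho$ forces value $0$. Its retrieval scores are the same in both cases.
- A **NOR skill** has toll $\rho$. By (3), its gain is $\rho$ if all inputs are $0$, and at most $-\rho$ otherwise. Its value is therefore the NOR of its inputs.
- Each **probe** is also a wire skill, with no inputs and toll $2\rho$. This adds zero to its gain and makes its value $1-b_j$ available to later skills.

An accepted NOR skill writes $0$ only on input regions that already hold $0$. The induction hypothesis is therefore preserved, and a wire can be read any number of times.

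**The checks.** Check $j$ is a NOR circuit, listed in topological order, that computes
$$Z_{j-1}(z_j)=Z_{j-N-1}(z_j)+\sum_{i=j-N}^{j-1}b_i\psi_i(z_j)-\sum_{i=j-N}^{j-1}b_i\varphi_i(z_j).$$
Terms with nonpositive indices are zero. The first term is available in binary from check $j-N$. The bits $b_i$ come from the probes, and the earlier secret bits enter as constants. The wiring does not depend on the secrets.

A tree of binary adders counts $N$ bits with $\sum_kO(kN/2^k)=O(N)$ logic gates. The remaining arithmetic takes $O(\log J)$ gates. The last skill of the check is a NOR skill with value $\mathbf 1\{Z_{j-1}(z_j)\ge2\Delta\}$, and it also seals $z_j$.

If the round starts with $U$ at baseline, this seal contributes no gain. So (W1) holds and the probe has gain $\rho G_j$. The restore skill has gain at least $11\rho-8\rho$ and is accepted. This proves (P) by induction.

**Variance and length.** There are $O(JN)=O(m^3)$ skills, and they use total mass $O(m^3\rho)$. Choose $m=\lfloor c'\rho^{-1/3}\rfloor$ with $c'$ small enough that this mass is at most $1$. Every skill owns fresh regions of total mass at least $5\rho$, so there are at most $1/\rho$ skills.

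All outcomes are deterministic, and each skill acts on mass at most $27\rho$. Hence $\operatorname{Var}\widehat u_t\le27\rho$ for every bank and every $r$. Finally, $m/(1600\rho)\ge c\rho^{-4/3}$. ∎

### A.6 Proof of Theorem 2

Fix the proposer's randomness. Let $\omega_i$ consist of the task $x_i$ and the random seeds of all its rollouts. The $\omega_i$ are i.i.d. For each fixed history of verdicts, $\widehat u_t(\omega_i)$ has mean $g_t$ and variance at most $\sigma^2$.

Call a verdict an *error* if it accepts a gain below $\rho/4$ or rejects a gain of at least $\rho$. Let $Y$ be the sequence of verdicts, stopped just after the first error or at step $T$. Since $F\in[0,1]$, every possible $Y$ contains at most $4/\rho+1\le5/\rho$ acceptances.

Set $f(Y,\omega)=0$ if $Y$ contains no error. If it ends with an error at step $t$, set $f(Y,\omega)=\pm(\widehat u_t(\omega)-g_t)$, with sign $+$ for an acceptance and $-$ for a rejection. Then $|f|\le2$. Let $P$ be the law of $(Y,\omega_1,\dots,\omega_n)$.

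**Errors imply bias.** Put $\eta=\rho\delta/40$. The probability that the gate ever accepts with $\widehat g_t<\rho/2$, or rejects with $\widehat g_t>3\rho/4$, is at most $Te^{-\beta\rho/8}=\eta$. Outside this event, an error implies $\frac1n\sum_if(Y,\omega_i)\ge\rho/4$. By symmetry among the panel tasks,
$$\mathbb E_Pf(Y,\omega_1)\ge\frac\rho4P(\text{error})-3\eta. \tag{4}$$

**One task has little influence.** Let $Q$ be the law of the same tuple when the gate uses $g_t$ in place of $\widehat u_t(\omega_1)$ at every step. Under $Q$, the variable $\omega_1$ is independent of $(Y,\omega_2,\dots,\omega_n)$. Hence
$$\mathbb E_Qf(Y,\omega_1)=0,\qquad \mathbb E_Qf(Y,\omega_1)^2\le\sigma^2.$$

On a common history, the arguments of $\Lambda$ under the two laws differ by $d_t=\beta(\widehat u_t(\omega_1)-g_t)/n$. The assumed panel size gives $|d_t|\le2\beta/n\le1$.

The Bernoulli divergence $\mathrm{kl}(\Lambda(y)\,\|\,\Lambda(y+d))$ is the first-order Taylor remainder of $\ln(1+e^y)$. The second derivative of this function is at most $\Lambda$, and $\Lambda(y+v)\le e^{|v|}\Lambda(y)$. So the divergence is at most $2d^2\Lambda(y)$ for $|d|\le1$.

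Let $\pi_t$ be the acceptance probability under $Q$. The chain rule and the independence of $\omega_1$ give
$$\mathrm{KL}(Q\|P)\le2\,\mathbb E_Q\sum_{t\le|Y|}d_t^2\pi_t\le\frac{2\beta^2\sigma^2}{n^2}\,\mathbb E_Q\sum_{t\le|Y|}\pi_t\le\frac{10\beta^2\sigma^2}{\rho n^2}=:h^2 .$$
The last step uses that $\mathbb E_Q\sum_{t\le|Y|}\pi_t$ is the expected number of acceptances in $Y$.

**Combining the bounds.** Identify the laws with their densities. We have $\int(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(Q\|P)$ and
$$P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q\,(\sqrt P-\sqrt Q).$$
The Cauchy–Schwarz inequality therefore gives $\mathbb E_Pf(Y,\omega_1)\le2h^2+2\sigma h$.

The assumed panel size implies $h\le\rho\delta/(40\sigma)$. Using $\sigma^2\ge\rho$ and (4), we obtain
$$\frac\rho4P(\text{error})\le\rho\delta\Big(\frac3{40}+\frac1{800}+\frac1{20}\Big)<\frac{\rho\delta}4 .\qquad∎$$

### A.7 Proof of Theorem 3

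**Construction.** Set
$$K=\Big\lfloor\frac1{20\rho}\Big\rfloor,\quad\lambda=\Big\lfloor\frac{\log_2T}2\Big\rfloor,\quad\mu=\frac{\sigma^2}{100},\quad\nu=\frac{n\mu}{K\lambda},\quad d=\frac{\mu}{2\sqrt{1+3\nu}} .$$
Since $\sqrt{1+3\nu}\le2\max(1,\sqrt\nu)$,
$$d\ge\tfrac14\min\big(\mu,\sqrt{\mu K\lambda/n}\big)\ge c'\min\Big(\sigma^2,\sqrt{\frac{\sigma^2\ln T}{\rho n}}\Big) \tag{5}$$
for an absolute constant $c'$. For large $C$ and small $c$, the hypotheses also give $d\ge4\rho$.

We use the following regions, whose total mass is less than $1$.

- $U$ has mass $\mu$ and baseline $1$. It consists of $K$ equal blocks, each divided into $\lambda$ pairs of equal cells. A block has mass at most $0.4\rho$.
- $H_1,\dots,H_{K+1}$ have mass $3\rho$ each and baseline $0$. Each is cut into $n^2$ equal slices.
- $R$ has mass $(\mu-d)/2$ and baseline $0$.

The list begins with $K$ menus. Menu $j$ contains a skill $(\ell,A)$ for every $1\le\ell\le n^2$ and every set $A$ formed by choosing one cell from each pair in block $j$. The skills are ordered by increasing $\ell$. Skill $(\ell,A)$ writes $1$ on the first $\ell$ slices of $H_j$ and $0$ on its other slices. It also writes $0$ on $A$ and seals the rest of block $j$.

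Two further skills follow. The first writes $1$ on $U\cup H_{K+1}$. The second writes $0$ on $U$ and $1$ on $R$.

There are $Kn^22^\lambda+2\le T$ skills, and we pad the list with skills that are never retrieved. Each skill acts on mass at most $3\rho+3\mu/2\le\sigma^2$, so Assumption 1 holds.

**The menus select underrepresented cells.** Write $\#E$ for the number of panel tasks in a region $E$. With probability at least $0.98$, all of the following hold:

- every $H_j$ has $\#H_j\ge2.5\rho n$;
- every block contains fewer than $\rho n$ panel tasks;
- no slice contains two panel tasks.

The first two statements follow from Chernoff bounds and $\rho n\ge C\ln(1/\rho)$. The third fails with probability at most $\binom n2(K+1)n^2(3\rho/n^2)^2\le\rho$.

Work on this event. Before any acceptance in menu $j$, skill $(\ell,A)$ passes exactly when
$$\#(\text{first }\ell\text{ slices of }H_j)\ge\lceil\rho n\rceil+\#A .$$
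The left side grows in steps of at most one and eventually reaches $\lceil\rho n\rceil+\min_A\#A$. The first accepted skill therefore has a set $A$ of minimum count. Later skills of the menu are outranked on $H_j$ and can change outcomes only in block $j$. Their panel gain is less than $\rho$, so they are rejected.

After the menus, the unsealed part $A^*$ of $U$ consists of one cell of minimum count from each pair. Its mass is $\mu/2$. The next skill has panel gain at least $2.5\rho$, so it is accepted and restores $A^*$ to $1$.

**The last update.** The final skill is retrieved exactly on $A^*\cup R$. Its population gain is $(\mu-d)/2-\mu/2=-d/2$. Its panel gain is
$$\Gamma=\frac1n\Big(\#R-\sum_{\text{pairs }\{z,z'\}}\min(\#z,\#z')\Big).$$
We bound this function of the panel unconditionally.

For one pair, $\xi=\#z-\#z'$ is a sum of $n$ i.i.d. symmetric variables in $\{0,\pm1\}$. It has $\mathbb E\xi^2=\nu$ and $\mathbb E\xi^4\le\nu+3\nu^2$. Hölder's inequality gives
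$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac{\nu}{\sqrt{1+3\nu}}.$$
Using $\min(a,b)=(a+b-|a-b|)/2$, we obtain
$$\mathbb E\Gamma\ge\frac{\mu-d}2-\frac\mu2+\frac{K\lambda\nu}{2n\sqrt{1+3\nu}}=\frac d2 .$$

Resampling one panel task changes $\Gamma$ by at most $2/n$. It has an effect only if the old or new task lies in $U\cup R$, which has probability at most $3\mu$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le6\mu/n$. Hence, for large $C$,
$$\Pr(\Gamma<d/4)\le\frac{96\mu}{nd^2}=384\Big(\frac1{n\mu}+\frac3{K\lambda}\Big)\le0.01 .$$

With probability at least $0.97$, the final skill therefore has panel gain at least $d/4\ge\rho$ and is accepted. Its population loss is $d/2\ge2\rho$, and (5) gives the other stated bound. ∎
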